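\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\pa}{\mathbf{a}}
\newcommand{\pb}{\mathbf{b}}
\newcommand{\pt}{\mathbf{t}}
\newcommand{\pu}{\mathbf{u}}
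\newcommand{\pz}{\mathbf{z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The statistical price of non-nestedness in fair regression\\ within the unawareness framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the optimal regression function under demographic parity can be learned when the sensitive attribute cannot be used for prediction. For two groups, Divol and Gaucher described this function through an optimal transport problem, and showed that it can be assembled from fair classifiers exactly when their decision sets are nested. We prove that losing nestedness changes the rate of estimation. With $n$ observations, the minimax squared $L^2$ error is $n^{-1/2}$ for nested problems, as under awareness, whereas it is $n^{-4/13}$, up to a logarithmic factor, for general two-group problems. With three groups or more, it is $n^{-1/4}$. The lower bounds hold even when the Bayes regression function and the posterior probabilities of the groups are known exactly. The upper bounds use only unlabeled data. We also find the sharp H\"older exponents for the stability of the optimal function under a shift of the features: $2/3$ for two groups and $1/2$ for more.
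\end{abstract}

\section{Introduction}

\subsection{Motivation}

Demographic parity asks that a prediction have the same distribution in every sensitive group. In the \emph{awareness framework}, where the predictor may use the group, fair regression is well understood. The optimal rule matches quantiles across groups, and learning it amounts to learning the Bayes regression function and a few distribution functions on the line \cite{CDHOP,LLR}.

In many applications, using the group is forbidden or impossible. In this \emph{unawareness framework}, Divol and Gaucher \cite{DG} characterized the optimal fair regression function for two groups by a transport problem in the plane. They also found a dichotomy. When the optimal fair classifiers are nested, they are the thresholds of the optimal regression function. When they are not, this link breaks and no explicit formula is available. They left open the design of estimators, as well as the case of more than two groups.

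One might expect that the only additional statistical cost of unawareness is that of learning to guess the group from the features. We show that this is false. Even when the posterior probabilities of the groups are given, the optimal fair function is harder to learn by a power of the sample size, and we determine that power.

\subsection{Problem statement}

Let $(X,S,Y)\in\cX\times\{1,\dots,K\}\times[0,1]$ have law $\P$. Let $\mu$ be the law of $X$, and assume that $p_s=\P(S=s)>0$ for all $s$. Define
\[
\eta(x)=\E[Y\mid X=x],\qquad \Delta(x)=\big(\P(S=s\mid X=x)-p_s\big)_{s<K}\in\R^{K-1}.
\]
For $K=2$, $\Delta$ is a positive multiple of the function with the same name in \cite{DG}. We write $\X=(H,D)=(\eta(X),\Delta(X))$. This vector lies in $\Omega=[0,1]\times[-1,1]^{K-1}$, and $\E D=0$.

\begin{definition}[Fair regression]
A \emph{prediction} is a real random variable $Z$ that is a function of $X$ and of an independent random seed. It is \emph{fair} if $Z\perp S$, or equivalently if $\E[D\mid Z]=0$. Its risk is $\cR(Z)=\E(H-Z)^2$, and $\cR^*$ is the infimum of the risk over fair predictions.
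\end{definition}

The risk $\cR(Z)$ differs from $\E(Y-Z)^2$ by a constant. The following assumption is in force throughout.

\begin{assumption}\label{ass}
(i) Given $D$, the variable $H$ has a density bounded by $M$.
(ii) For some $\sigma>0$ and all $a\in\R^{K-1}$, $\E|\langle a,D\rangle|\ge\sigma|a|_1$.
\end{assumption}

Part (i) is a quantitative form of Assumption 1 in \cite{DG}. For two groups, part (ii) is a quantitative form of the requirement that $X$ not have the same law in both groups. We will see in Corollary \ref{cor} that $\cR^*$ is attained by a unique fair prediction, which has the form $f^*(X)$.

\begin{definition}[Nestedness \cite{DG}]
A problem with $K=2$ is \emph{nested} if there are numbers $\kappa(y)$, $y\in\R$, such that the classifiers $g_y=\ones\{\eta\ge y+\kappa(y)\Delta\}$ are fair and $y\mapsto g_y(x)$ is nonincreasing for $\mu$-almost all $x$.
\end{definition}

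The awareness framework corresponds to $S$ being a function of $X$. Such problems are nested \cite[Proposition 5]{DG}.

Let $\cP_K$ be the set of laws satisfying Assumption \ref{ass}, and let $\cP_2^{\rm nest}$ be the set of nested laws in $\cP_2$. For $\cX$ an uncountable standard Borel space, we study
\[
\fM_n(\cP)=\inf_{\hat f}\ \sup_{\P\in\cP}\ \EE\|\hat f-f^*\|_{L^2(\mu)}^2,
\]
where $\hat f$ receives $n\ge2$ independent copies of $(X,S,Y)$ \emph{together with the functions $\eta$ and $\Delta$}. This isolates the cost of enforcing fairness. Theorem \ref{thm:upper} also covers the case where $\eta$ and $\Delta$ are estimated.

\paragraph{Notation} The symbol $\E$ is the expectation over a fresh observation, $\EE$ is the expectation over the sample, and $\E_n$ is the sample average. Points of $\Omega$ are written $\x=(h,d)$, and $|d|$ is the supremum norm. Unless stated otherwise, the constants $c$, $C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $K$, $M$ and $\sigma$.

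\subsection{Related work}

\paragraph{Fair regression} Under awareness, \cite{CDHOP} bounds the $L^1$ distance between a plug-in estimator and $f^*$ by the error on $\eta$ plus $n^{-1/2}$. Minimax results were later obtained in \cite{CS,Fuk}. Under unawareness, \cite{ADW,CHT} discretize the predictions and use Lagrangian duality. They control the risk and the violation of the constraints, but not the distance to $f^*$. Our estimator maximizes an unregularized version of the dual objective of \cite{CHT}, so our contribution lies in its analysis. The transport formulation of \cite{DG} is extended to relaxed constraints in \cite{GDFGL}, where it leads to an algorithm that is evaluated empirically. For classification, \cite{HZ} quantifies a cost of unawareness that comes from errors in predicting the sensitive attribute. That source of error is absent from our lower bounds.

\paragraph{Stability of transport maps} Nestedness originates in multi-to-one dimensional transport \cite{CMP}. Quantitative stability of transport maps has mostly been studied for the quadratic cost, see \cite{DM}. Several recent works control the error on the map by a duality gap \cite{CPP,Ford,WW}. Lemma \ref{lem:width} is an elementary one-dimensional estimate of this kind. It yields the square-root bounds, which we prove to be sharp for $K\ge3$. For two groups they are not sharp, and a different argument is needed.

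That argument combines a truncation of the potentials, related to translation submodularity in discrete convex analysis \cite{Mur}, with a count of near-critical values in the spirit of Yomdin's quantitative Sard theorem \cite{Yom}. Our lower bound uses the principle, exploited in \cite{Let}, that maps are unstable close to configurations with several optimal plans. It also uses the moment-matching method of \cite{LNS,CL}.

\subsection{Outline and contribution}

Our main result is the following trichotomy.

\begin{theorem}[Minimax rates]\label{thm:main}
If $M$ is large enough and $\sigma$ is small enough, in terms of $K$ only, then
\begin{align*}
&\text{(a)}\quad \fM_n(\cP_2^{\rm nest})\asymp n^{-1/2},\\
&\text{(b)}\quad (n\log n)^{-4/13}\lesssim\fM_n(\cP_2)\lesssim n^{-4/13},\\
&\text{(c)}\quad \fM_n(\cP_K)\asymp n^{-1/4}\quad\text{for every }K\ge3.
\end{align*}
The upper bounds hold for all $M$ and $\sigma$.
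\end{theorem}

Part (b), which concerns the setting of \cite{DG}, is the heart of the paper. To reach squared error $\epsilon$ with two groups, $\epsilon^{-2}$ observations suffice under nestedness, while about $\epsilon^{-13/4}$ are necessary and sufficient in general. The same methods determine how $f^*$ reacts to a change in the population.

\begin{theorem}[Stability]\label{thm:stab}
Let $\P,\P'\in\cP_K$ have the same functions $\eta$ and $\Delta$, and feature laws $\mu,\mu'$ at total variation distance at most $\delta\le1$. Then
\[
\|f^*_{\P}-f^*_{\P'}\|^2_{L^2(\mu\wedge\mu')}\lesssim
\begin{cases}
(\delta\log(e/\delta))^{2/3}&\text{if }K=2,\\
\delta^{1/2}&\text{if }K\ge3.
\end{cases}
\]
For $M$ and $\sigma$ as in Theorem \ref{thm:main}, neither exponent can be increased.
\end{theorem}

The two-group exponents come from two effects. First, without nestedness, $N$ small populations can form a chain in which an imbalance of size $N^{-3}$ reverses the predictions of a total mass $N^{-2}$. This gives the exponent $2/3$. Second, about $\sqrt N$ other populations can feed their sampling errors into this chain \emph{in absolute value}, which creates an imbalance $N^{1/4}n^{-1/2}$. Equating it with $N^{-3}$ gives $N^{-2}=n^{-4/13}$. The upper bounds show that nothing worse can happen.

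Section \ref{sec:dual} introduces the dual potentials. Section \ref{sec:upper} defines the estimators and proves the upper bounds. Section \ref{sec:lower} builds the examples that give the lower bounds. Two technical proofs are in the appendix.

\section{Dual potentials for fair regression}\label{sec:dual}

In this section, we recall the Lagrangian dual of the discretized problem and show that almost optimal potentials give almost optimal predictions.

\subsection{The dual problem on a grid}

Let $L=2^m$ and $\G=\{0,1/L,\dots,1\}$. A \emph{potential} is a map $v:\G\to\R^{K-1}$, with norm $\|v\|=\max_y|v(y)|_1$. Put
\[
\ell_v(\x,y)=(h-y)^2-\langle d,v(y)\rangle,\qquad
\phi_v(\x)=\min_{y\in\G}\ell_v(\x,y),\qquad J(v)=\E\phi_v(\X).
\]
Let $f_v(\x)$ be the smallest minimizer. We call $r_v(\x,y)=\ell_v(\x,y)-\phi_v(\x)\ge0$ the \emph{regret} of $y$. Every fair $\G$-valued prediction $Z$ satisfies
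\begin{equation}\label{eq:gap}
\E r_v(\X,Z)=\cR(Z)-J(v).
\end{equation}
If $Z$ is fair, then so are $\bar Z=\E[H\mid Z]$ and the rounding $Z_k$ of $\bar Z$ to the nearest multiple of $2^{-k}$. By orthogonality,
\begin{equation}\label{eq:round}
\cR(Z)=\cR(\bar Z)+\E(Z-\bar Z)^2,\qquad \cR(Z_k)=\cR(\bar Z)+\E(Z_k-\bar Z)^2\le\cR(Z)+4^{-k}.
\end{equation}
Set $B=2/\sigma$ and $\cV=\{v:\|v\|\le B\}$.

\begin{lemma}\label{lem:dual}
The function $J$ attains its maximum over all potentials at some $v^*\in\cV$, and $J(v^*)\ge\cR^*$.
\end{lemma}

\begin{proof}
Since $\E D=0$, adding a constant to $v$ does not change $J(v)$, so we may assume that $v(0)=0$. Then, for every $y\in\G$,
\[
J(v)\le1-\E\langle D,v(y)\rangle_+=1-\tfrac12\E|\langle D,v(y)\rangle|\le1-\tfrac\sigma2|v(y)|_1 .
\]
As $J(0)\ge0$, the maximum is attained in the compact set $\cV$.

Next, $J(v)$ is the minimum of $\E\ell_v(\X,Z)$ over $\G$-valued predictions. This expectation is affine in $v$ and in the conditional law of $Z$ given $X$, which ranges over a convex weak-$*$ compact subset of $L^\infty(\mu)^{L+1}$. Its supremum over $v$ is $\cR(Z)$ if $Z$ is fair, and $+\infty$ otherwise. Sion's minimax theorem gives $J(v^*)\ge\cR^*$.
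\end{proof}

We write $\eps(v)=J(v^*)-J(v)$ for the dual gap.

\subsection{From regrets to predictions}

Define $w_{v,t}(\x)=\max\{|y-f_v(\x)|:\ y\in\G,\ r_v(\x,y)\le t\}$.

\begin{lemma}\label{lem:width}
For every potential $v$ and $t>0$, $\E w_{v,t}(\X)^2\le2Mt$. Consequently, every $\G$-valued random variable $Z$ satisfies
\[
\E|Z-f_v(\X)|^2\le\inf_{t>0}\big\{2Mt+\P(r_v(\X,Z)>t)\big\}\le\big(8M\,\E r_v(\X,Z)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $d$. Let $\bar c$ be the largest convex function on $[0,1]$ that lies below $y^2-\langle d,v(y)\rangle$ on $\G$, and set
\[
\bar r(h,y)=\bar c(y)-2hy+h^2-\phi_v(h,d),\qquad h,y\in[0,1].
\]
Then $\bar r\ge0$, and $\bar r\le r_v$ for $y\in\G$. The function $h\mapsto h^2-\phi_v(h,d)$ is a maximum of affine functions, with derivative $2f_v$ almost everywhere. Hence $\bar r$ is convex in each variable, and $\partial_h\bar r=2(f_v-y)$.

A nonnegative convex function has variation at most $2t$ on the interval where it is at most $t$. Therefore
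\[
\int_0^1\!\!\int_0^1|f_v(h,d)-y|\,\ones\{\bar r(h,y)\le t\}\dd h\dd y\le t .
\]
For fixed $h$, convexity in $y$ shows that $\bar r\le t$ on an interval of length $w_{v,t}(h,d)$ with endpoint $f_v(h,d)$. The integral in $y$ is thus at least $w_{v,t}(h,d)^2/2$. We obtain $\int_0^1w_{v,t}(h,d)^2\dd h\le2t$, and Assumption \ref{ass}(i) gives the first claim. The second follows from $|Z-f_v|\le1$ and Markov's inequality.
\end{proof}

\begin{corollary}\label{cor}
There is a unique optimal fair prediction. It has the form $f^*(X)$ with $f^*:\cX\to[0,1]$, and every potential $v$ satisfies
\[
\E|f_v(\X)-f^*(X)|^2\lesssim\eps(v)^{1/2}+L^{-1}.
\]
\end{corollary}

\begin{proof}
Let $Z$ be fair with $\cR(Z)=\cR^*+e$ and $e\le1$. By \eqref{eq:gap}, \eqref{eq:round} and Lemma \ref{lem:dual}, we have $\E(Z-\bar Z)^2\le e$ and $\E r_v(\X,Z_m)\le e+L^{-2}+\eps(v)$. Lemma \ref{lem:width} then gives
\[
\E|Z-f_v(\X)|^2\lesssim(e+L^{-2}+\eps(v))^{1/2}.
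\]
Taking $v=v^*$ shows that $f_{v^*}(\X)$ is Cauchy in $L^2$ as $L\to\infty$, and that every minimizing sequence converges to its limit $f^*(X)$. Fairness and risk pass to $L^2$ limits, so $f^*(X)$ is the unique optimum. Taking $Z=f^*(X)$ gives the bound.
\end{proof}

\section{Estimating the optimal fair regression function}\label{sec:upper}

We first define the estimator and analyze it for any $K$. We then develop the argument specific to two groups, and end with nested problems.

\subsection{The estimator}

Let $(\hat\eta,\hat\Delta):\cX\to\Omega$ be estimates of $(\eta,\Delta)$ that are independent of the sample. We treat them as fixed. Write $\hX=(\hat H,\hat D)=(\hat\eta(X),\hat\Delta(X))$ and, with $0/0=0$,
\[
\delta_1=\E\big[|\hat H-H|+|\hat D-D|\big],\qquad
\delta_2^2=\E\bigg[(\hat H-H)^2+\frac{|\hat D-D|^2}{|\hat D|+|D|}\bigg].
\]
Note that $\delta_1\lesssim\delta_2$. Let $L$ be the smallest power of two with $L\ge n^{1/3}$, and define
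\[
\hat v\in\argmax_{v\in\cV}\ \E_n\phi_v(\hX),\qquad \hat f(x)=f_{\hat v}\big(\hat\eta(x),\hat\Delta(x)\big).
\]
Computing $\hat v$ is a linear program, and it uses only the unlabeled sample $X_1,\dots,X_n$.

\begin{theorem}\label{thm:upper}
For every $K\ge2$,
\begin{equation}\label{eq:upK}
\EE\|\hat f-f^*\|^2_{L^2(\mu)}\lesssim n^{-1/4}+\delta_1^{1/2}.
\end{equation}
For $K=2$,
\begin{equation}\label{eq:up2}
\EE\|\hat f-f^*\|^2_{L^2(\mu)}\lesssim n^{-4/13}+\big(\delta_2\log(e/\delta_2)\big)^{2/3}.
\end{equation}
\end{theorem}

Taking $(\hat\eta,\hat\Delta)=(\eta,\Delta)$ gives the upper bounds in Theorem \ref{thm:main}(b) and (c).

\begin{remark}
Suppose that $K=2$, that $\P(|D|\le z)=O(z)$, and that $\hat\eta$ and $\hat\Delta$ have uniform error $O(n^{-1/2})$. Then $\delta_2^2=O(n^{-1}\log n)$, and the first term dominates in \eqref{eq:up2}. Note also that Theorem \ref{thm:upper} controls unfairness. As $f^*$ is fair, the squared Wasserstein distance between the laws of $\hat f(X)$ in any two groups is at most $4\|\hat f-f^*\|^2_{L^2(\mu)}/\min_sp_s$.
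\end{remark}

For $v\in\cV$, the functions $\ell_v(\cdot,y)$ and $\phi_v$ are $C$-Lipschitz. Hence $r_v(\X,f_v(\hX))\lesssim|\hat H-H|+|\hat D-D|$. Lemma \ref{lem:width}, with Markov's inequality for the first or the second moment, gives
\begin{equation}\label{eq:plug}
\E|f_v(\hX)-f_v(\X)|^2\lesssim\min\big(\delta_1^{1/2},\delta_2^{2/3}\big).
\end{equation}

The sampling error is handled by the next lemma, proved in Appendix \ref{app:emp}. Its exponents do not depend on $K$ because predictions are one-dimensional, an effect similar to the lower complexity adaptation of \cite{HSM}.

\begin{lemma}\label{lem:emp}
For each $A\in(0,2B]$, there is a random variable $W_A$ with $\EE W_A\lesssim A^{3/4}n^{-1/2}+n^{-2/3}\log n$ such that, for all $v,w\in\cV$ with $\|v-w\|\le A$,
\[
\big|(\E_n-\E)[\phi_v(\hX)-\phi_w(\hX)]\big|\le W_A+\frac{A}{4B}\big(\eps(v)+\eps(w)+\delta_1\big).
\]
\end{lemma}

\begin{proof}[Proof of \eqref{eq:upK}]
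By the definition of $\hat v$ and Lemma \ref{lem:emp} with $A=2B$,
\[
\eps(\hat v)\le C\delta_1+(\E-\E_n)[\phi_{v^*}(\hX)-\phi_{\hat v}(\hX)]\le C\delta_1+W_{2B}+\tfrac12(\eps(\hat v)+\delta_1).
\]
Thus
\begin{equation}\label{eq:eps}
\EE\,\eps(\hat v)\lesssim n^{-1/2}+\delta_1 .
\end{equation}
We conclude with Corollary \ref{cor} and \eqref{eq:plug}.
\end{proof}

\subsection{Two groups: truncating the potentials}

The previous proof compares $\hat v$ with $v^*$, which may be at distance of order one. For $K=2$, we compare $\hat v$ with much closer potentials that still detect the points where the two predictions disagree.

Let $v=v^*$, let $v'\in\cV$, and put $u=v'-v$, $r=r_v$ and $r'=r_{v'}$. For $d\neq0$, define $U(\x)=(\phi_v(\x)-\phi_{v'}(\x))/d\in[-2B,2B]$, so that
\begin{equation}\label{eq:U}
r(\x,y)-r'(\x,y)=d\,\big(u(y)-U(\x)\big).
\end{equation}
We measure the disagreement between the two potentials at $\x$ by
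\[
b(\x)=\min_{y\in\G}\max\big(r(\x,y),r'(\x,y)\big)\le1+2B .
\]
A \emph{truncation} is a nondecreasing $\frac12$-Lipschitz function $\psi$ on $[-2B,2B]$ with $\psi(0)=0$. We set $T_\psi(\x)=d\,\psi(U(\x))$, and $T_\psi(\x)=0$ if $d=0$. The potential $v'-\psi\circ u$ lies pointwise between $v$ and $v'$, so it belongs to $\cV$.

\begin{lemma}\label{lem:trunc}
For every truncation $\psi$ and every $\x\in\Omega$,
\[
\phi_{v'-\psi\circ u}(\x)\ge\phi_{v'}(\x)+T_\psi(\x),\qquad
\phi_{v+\psi\circ u}(\x)\ge\phi_v(\x)-T_\psi(\x).
\]
If $d\ne0$ and $\psi$ has slope $\frac12$ on the part of its domain within distance $t/|d|$ of $U(\x)$, then $\frac12\min(b(\x),t)$ can be added to the right-hand side of the second inequality.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. Otherwise, fix $y\in\G$. By \eqref{eq:U}, $d\,[\psi(u(y))-\psi(U(\x))]=\lambda(r-r')$ for some $\lambda\in[0,\frac12]$. Hence
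\begin{align*}
\ell_{v'-\psi\circ u}(\x,y)-\phi_{v'}(\x)-T_\psi(\x)&=r'+\lambda(r-r')\ge0,\\
\ell_{v+\psi\circ u}(\x,y)-\phi_v(\x)+T_\psi(\x)&=r-\lambda(r-r')\ge\min(r,r')+\lambda|r-r'|.
\end{align*}
Under the condition on the slope, $\lambda|r-r'|\ge\frac12\min(|r-r'|,t)$. The last expression is then at least $\frac12\min(\max(r,r'),t)$. It remains to minimize over $y$.
\end{proof}

To detect the points where $b$ is of order $t$, the function $\psi$ only needs to increase near the corresponding values of $U$. These are near-critical values of $u$. The key fact is that there are few of them.

\begin{lemma}\label{lem:sard}
For all $a,t>0$, the set $\{U(\x):\ a<|d|\le2a,\ b(\x)\le t\}$ can be covered by at most $2+7/\sqrt t$ intervals of length $5t/a$.
\end{lemma}

\begin{proof}
Consider first the points with $d>0$. For each of them, choose $y$ with $r(\x,y)\le t$ and $r'(\x,y)\le t$. Put $k=2a(y-h)/d\in[-2,2]$ and $\zeta=3y-k\in[-2,5]$. Expanding the inequality $\ell_v(\x,y)\le\ell_v(\x,z)+t$ gives
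\[
a\big(v(z)-v(y)\big)\le k(z-y)+(z-y)^2+t\qquad\text{for all }z\in\G,
\]
and the same holds for $v'$.

Take two such points $\x_1,\x_2$ and set $\tau=y_2-y_1$. Add the inequality for $v'$ at $\x_1$, with $z=y_2$, to the inequality for $v$ at $\x_2$, with $z=y_1$. This gives
\[
a\big(u(y_2)-u(y_1)\big)\le\tau\big(2\tau-(k_2-k_1)\big)+2t\le\tfrac14(\zeta_2-\zeta_1)^2+2t .
\]
The right-hand side is symmetric in the two points, and $a|u(y_i)-U(\x_i)|\le t$ by \eqref{eq:U}. Therefore
\[
a|U(\x_1)-U(\x_2)|\le\tfrac14(\zeta_1-\zeta_2)^2+4t .
\]
Cut $[-2,5]$ into at most $1+7/(2\sqrt t)$ intervals of length at most $2\sqrt t$. When $\zeta$ stays in one of them, $U$ varies by at most $5t/a$. The points with $d<0$ are treated by changing the signs of $d$, $v$ and $v'$.
\end{proof}

Let $\Lambda=\E|f_v(\X)-f_{v'}(\X)|^2$. Let $\Theta(A)$ be the supremum of $\E T_\psi(\X)$ over all truncations with $|\psi|\le A$.

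\begin{proposition}\label{prop:master}
Let $K=2$, and let $v'\in\cV$ possibly depend on the sample. Assume that $\EE\,\Theta(A)\le\alpha_0+\alpha_1A^{3/4}+\alpha_2A$ for all $A\in(0,B]$, where $\alpha_0,\alpha_1,\alpha_2\ge0$. Then, for every $t_0\in(0,1]$,
\[
\EE\Lambda\lesssim t_0+L^{-2}+\frac{\alpha_0}{t_0}+\frac{\alpha_1}{t_0^{5/8}}+\frac{\alpha_2\log(e/t_0)}{t_0^{1/2}} .
\]
\end{proposition}

\begin{proof}
Let $a$ range over $\{2^{-j}:j\ge1\}$, and let $t$ range over the numbers $2^it_0\le2(1+2B)$ with $i\ge1$. The sets
\[
E_{a,t}=\{\x:\ a<|d|\le2a,\ t/2<b(\x)\le t\}
\]
cover $\{d\ne0,\ b>t_0\}$. Fix $a$ and $t$. Enlarge each interval of Lemma \ref{lem:sard} by $t/a$ on both sides, call $O$ their union, and let $\psi(z)=\frac12\int_0^z\ones_O$. This is a truncation, and $|\psi|\le A_{a,t}:=\min(B,C\sqrt t/a)$. Since $v$ maximizes $J$, Lemma \ref{lem:trunc} gives
\begin{equation}\label{eq:mass}
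0\ge J(v+\psi\circ u)-J(v)\ge-\Theta(A_{a,t})+\tfrac t4\,\P(\X\in E_{a,t}).
\end{equation}

On $\{b\le t_0\}$, we have $|f_v-f_{v'}|\le w_{v,t_0}+w_{v',t_0}$. By Lemma \ref{lem:width}, this set contributes at most $8Mt_0$ to $\Lambda$. For the other points, compare $f_v(\x)$ with the grid point closest to $h$ to get
\begin{equation}\label{eq:disp}
(h-f_v(\x))^2\le L^{-2}+2B|d| .
\end{equation}
The same holds for $v'$, so $|f_v-f_{v'}|^2\lesssim L^{-2}+|d|$. Together with \eqref{eq:mass}, this yields
\[
\Lambda\lesssim t_0+L^{-2}+\sum_t\frac1t\sum_aa\,\Theta(A_{a,t}).
\]
Finally, $\sum_aa=1$, $\sum_aaA_{a,t}^{3/4}\lesssim t^{3/8}$ and $\sum_aaA_{a,t}\lesssim t^{1/2}\log(e/t_0)$. We take expectations and sum the geometric series in $t$.
\end{proof}

\subsection{The two-group rate and the stability bounds}

The following lemma, proved in Appendix \ref{app:pilot}, is only needed when $\eta$ and $\Delta$ are estimated.

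\begin{lemma}\label{lem:pilot}
Every truncation with $|\psi|\le A$ satisfies
\[
\E|T_\psi(\X)-T_\psi(\hX)|\lesssim A(\delta_2+L^{-2})+\delta_2\big(\Lambda+\delta_2^{2/3}\big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of \eqref{eq:up2}]
Take $v'=\hat v$. Let $\psi$ be a truncation with $|\psi|\le A$, and put $w=\hat v-\psi\circ u\in\cV$. The optimality of $v$ and the second inequality of Lemma \ref{lem:trunc} give $\E T_\psi(\X)\ge0$. The first inequality then gives $\eps(w)\le\eps(\hat v)$. We apply the first inequality again, now at $\hX$, and use the optimality of $\hat v$ and Lemma \ref{lem:emp}:
\[
\E T_\psi(\hX)\le(\E-\E_n)[\phi_w(\hX)-\phi_{\hat v}(\hX)]\le W_A+\frac A{4B}\big(2\eps(\hat v)+\delta_1\big).
\]
By \eqref{eq:eps} and Lemma \ref{lem:pilot}, Proposition \ref{prop:master} applies with
\[
\alpha_0\lesssim n^{-2/3}\log n+\delta_2\big(\EE\Lambda+\delta_2^{2/3}\big)^{1/2},\qquad
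\alpha_1\lesssim n^{-1/2},\qquad\alpha_2\lesssim n^{-1/2}+\delta_2 .
\]
Let $t_0$ be the right-hand side of \eqref{eq:up2}, which we may assume to be at most one. Then $n^{-1/2}\le t_0^{13/8}$ and $\delta_2\log(e/t_0)\lesssim t_0^{3/2}$. Moreover, $n^{-2/3}\log n\lesssim t_0^2$ because $2/3>8/13$. Hence
\[
\EE\Lambda\lesssim t_0+t_0^{1/2}(\EE\Lambda+t_0)^{1/2},
\]
so that $\EE\Lambda\lesssim t_0$. By \eqref{eq:plug} and Corollary \ref{cor}, $\|\hat f-f^*\|_{L^2(\mu)}^2\lesssim\delta_2^{2/3}+\Lambda+L^{-1}$. As $L^{-1}\le n^{-1/3}\le t_0$, the proof is complete.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:stab}]
Let $L$ be arbitrary, and let $v'\in\cV$ be an optimal potential for $\P'$. By Corollary \ref{cor}, as $L\to\infty$, $f_v(\X)$ tends to $f^*_\P(X)$ in $L^2(\mu)$ and $f_{v'}(\X)$ tends to $f^*_{\P'}(X)$ in $L^2(\mu')$. The functions $\phi_v$ and $\phi_{v'}$ are bounded by $1+B$, so $\eps(v')\lesssim\delta$. Corollary \ref{cor} now gives the bound $\delta^{1/2}$.

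If $K=2$, the optimality of $v'$ and Lemma \ref{lem:trunc} show that $T_\psi$ has nonpositive mean under $\P'$. Thus $\Theta(A)\le2A\delta$, and we apply Proposition \ref{prop:master} with $t_0=(\delta\log(e/\delta))^{2/3}$.
\end{proof}

\subsection{Nested problems}

For a nested problem, $f^*=\sup\{y:g_y=1\}$ by \cite[Theorem 5]{DG}. As $f^*$ takes values in $[0,1]$, this reads $f^*=\int_0^1g_y\dd y$, so we can estimate each classifier separately. Let $\hat\kappa(y)$ be a measurable choice of minimizer of $|\E_n[D\ones\{H\ge y+\kappa D\}]|$ over $|\kappa|\le2B$. Put $\hat g_y=\ones\{\eta\ge y+\hat\kappa(y)\Delta\}$ and $\tilde f=\int_0^1\hat g_y\dd y$.

\begin{proposition}
If $\P\in\cP_2^{\rm nest}$, then $\EE\|\tilde f-f^*\|^2_{L^2(\mu)}\lesssim n^{-1/2}$.
\end{proposition}

\begin{proof}
Let $y\in[0,1]$. Since $\E[Dg_y]=0$, we have
\[
\tfrac\sigma2|\kappa(y)|-1\le\E(H-y-\kappa(y)D)_+=\E[(H-y)g_y]\le1,
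\]
so $|\kappa(y)|\le2B$. Let $W=\sup_{y,\kappa}|(\E_n-\E)[D\ones\{H\ge y+\kappa D\}]|$. Half-planes form a VC class, so $\EE W\lesssim n^{-1/2}$. The function $D(\hat g_y-g_y)$ has a constant sign, and therefore
\[
\E\big[|D||\hat g_y-g_y|\big]=|\E[D\hat g_y]|\le|\E_n[D\hat g_y]|+W\le|\E_n[Dg_y]|+W\le2W .
\]
Moreover, $\hat g_y=g_y$ unless $|H-y|\le2B|D|$, so that $|\tilde f-f^*|\le4B|D|$. We conclude that $\E|\tilde f-f^*|^2\le4B\,\E[|D||\tilde f-f^*|]\le8BW$.
\end{proof}

\section{Building hard problems}\label{sec:lower}

As in \cite[Section 5]{DG}, we specify a problem through the law of $(H,D)$. Take any law with bounded support and $\E D=0$. After an affine change of $H$ and a dilation of $D$, it is realized by
\[
X=(H,D),\qquad Y=H,\qquad\P(S=s\mid X)=1/K+D_s\quad(s<K).
\]
The rescaling changes $M$, $\sigma$ and the loss by constant factors, so we ignore it. Within each family below, $\eta$, $\Delta$ and the law of $(S,Y)$ given $X$ are fixed, and only $X_1,\dots,X_n$ carry information. Since $\fM_n$ is nonincreasing, we may assume that $n$ is large.

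\subsection{Nested problems and problems with three groups}

In both cases, we build two laws whose density ratio lies in $[\frac12,2]$. Their total variation distance is $O(\delta)$ and their $\chi^2$ divergence is $O(\delta^2)$. Their optimal functions are at squared distance at least $c\delta$ in the first case, and at least $c\delta^{1/2}$ in the second. Le Cam's two-point method \cite[Chapter 2]{Tsy}, with $\delta=cn^{-1/2}$, then gives the lower bounds in Theorem \ref{thm:main}(a) and (c). The second example also shows that the exponent $1/2$ in Theorem \ref{thm:stab} is sharp. We write $\mathcal U$ for uniform laws.

\paragraph{A nested problem} Let $D=\pm1$ with equal probabilities, rescaled to $\pm\frac12$ so that $S$ is a function of $X$. Given $D=1$, let $H\sim\mathcal U[-1,1]$. Given $D=-1$, let $H\sim(\frac12-\theta)\,\mathcal U[-3,-2]+(\frac12+\theta)\,\mathcal U[2,3]$, with $\theta\in\{0,\delta\}$. The optimal function averages the quantiles of the two groups \cite{CDHOP,LLR}. On the event $\{D=1,\ -2\delta<H<0\}$, which has probability $\delta/2$, it is at most $-1$ for $\theta=0$ and positive for $\theta=\delta$.

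\paragraph{Three groups or more} Let $\nu_\theta=(\frac12-\theta)\,\mathcal U[-2,-1]+(\frac12+\theta)\,\mathcal U[1,2]$ and $\alpha=\sqrt{48\delta}$. Let $D$ be uniform on the $2K$ vectors $\pm e_1,\dots,\pm e_{K-1},\pm(e_1+\alpha e_2)$. Under $\P_0$, the law of $H$ given $D$ is
\[
\mathcal U[-1,1]\ \text{ if }D_1=1,\qquad\mathcal U([-3,-2]\cup[2,3])\ \text{ if }D_1=-1,\qquad\nu_0\ \text{ if }D_1=0 .
\]
The law $\P_1$ is the same, except that $H\sim\nu_\delta$ given $D=e_2$. Both laws satisfy Assumption \ref{ass} with $M=1$ and $\sigma=1/K$.

Consider the potential $v(y)=2|y|e_1$ on $\R$. The function $\ell_v(\x,\cdot)$ is minimized at $f_0(\x)=h+d_1\sgn h$. The regret is $(y-h)^2$ if $d_1=0$, and
\[
r_v(\x,y)=(y-h-\sgn y)^2+2(|h|-h\sgn y)\qquad\text{if }d_1=1,
\]
where $\sgn0=1$. As in \eqref{eq:gap}, a fair prediction is optimal if and only if it has the least mean regret among fair predictions. Under $\P_0$, the variable $f_0(\X)$ has law $\nu_0$ given any value of $D$. It is therefore fair and optimal.

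Under $\P_1$, put $\theta=\delta/\alpha$. Replace $f_0$ on $\{D=e_1\}$ by the increasing map from $\mathcal U[-1,1]$ to $\nu_\theta$, and on $\{D=e_1+\alpha e_2\}$ by the increasing map to $\nu_{-\theta}$. The result is fair, because
\[
(\nu_\theta-\nu_0)e_1+(\nu_{-\theta}-\nu_0)(e_1+\alpha e_2)+(\nu_\delta-\nu_0)e_2=0 .
\]
For both maps, the first term of the regret is at most $4\theta^2$. The second is at most $8\theta$, and it vanishes outside a set of conditional probability $\theta$. So the optimal function $f_1$ under $\P_1$ has mean regret at most $12\theta^2/K=\delta/(4K)$.

Let $E=\{\sgn f_1\ne\sgn f_0\}$. On $E$ we have $|f_1-f_0|\ge1$, so the regret of $f_1$ is at least one on $E\cap\{D=\pm e_2\}$. As $f_1$ is fair,
\[
\frac\delta K=\E_1[D_2(\sgn f_0-\sgn f_1)]\le2\P_1(E,\,D=\pm e_2)+2\alpha\P_1(E)\le\frac\delta{2K}+2\alpha\P_1(E).
\]
Hence $\E_1|f_1-f_0|^2\ge\P_1(E)\ge\delta/(4K\alpha)\gtrsim\delta^{1/2}$.

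\subsection{An unstable problem with two groups}\label{sec:chain}

In this example, $\frac12\le|D|\le8$. We call $\int_E|d|\dd\mu$ the \emph{weight} of a set $E$. A \emph{plan} is a coupling of the weights carried by $\{d>0\}$ and by $\{d<0\}$. We use the following result of \cite[Lemma 2 and proof of Theorem 4]{DG}. There is a plan which is optimal for the cost
\[
\C(\x,\x')=\frac{(h-h')^2}{|d|+|d'|},
\]
and under which, almost everywhere,
\begin{equation}\label{eq:bary}
f^*(\x)=\frac{h|d'|+h'|d|}{|d|+|d'|}.
\end{equation}

\paragraph{The construction} We fix a small absolute constant $c_0$, then set $c_1=c_0^2/64$, and finally fix a small absolute constant $\gamma$. Let $q$ be a large even integer, and put
\[
N=q^2,\quad Q=\frac{\gamma}{128N^3},\quad\omega=\frac{c_0}N,\quad\rho_j=4+j\omega,\quad y_i=-1+\frac{ic_0}q,\quad I_i=\Big[y_i,y_i+\frac{c_0}{2q}\Big].
\]
The problem depends on parameters $a>0$, $F_0$ and $\xi=(\xi_1,\dots,\xi_q)$ such that
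\begin{equation}\label{eq:par}
qa\le NQ,\qquad-Q/2\le F_0\le NQ,\qquad|\xi_i|\le a,\qquad\textstyle\sum_i\xi_i=0 .
\end{equation}
We begin with a model made of atoms and uniform segments, listed below for $1\le i\le q$. The last column defines a dual function $\beta$. For $d>0>d'$, we call $\Sigma(\x,\x')=\C(\x,\x')-\beta(\x)-\beta(\x')$ the \emph{slack}.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
\text{piece}&\text{weight}&\beta\\\hline
\pa_j=(0,\ \rho_{j-1/2}-1),\quad1\le j\le N&Q&-\rho_{j-1/2}+\omega^2/(4\rho_{j-1/2})\\
\pb_j=((-1)^{j+1}\rho_j,\ -1),\quad0\le j\le N&Q+F_0\ones\{j=0\}&2\rho_j\\
\pz=(-9,\ d_z)&Q+F_0&9/2\\
\pt_i=(y_i,\ d_i^+)&a&-7/2\\
\pu_i=(y_i,\ -d_i^-)&a&7/2\\
I_i\times\{1/2\}&w+\xi_i&-7/2\\
I_i\times\{-1/2\}&w&7/2\\
\text{padding, with }h\in[20,21]&\text{symmetric in }d&0
\end{array}
\]
The points $\pa_j$ and $\pb_j$ form the \emph{chain}. The $i$-th \emph{cell} consists of $\pt_i$, $\pu_i$ and the two segments over $I_i$. The ordinates $d_z$, $d_i^+$ and $d_i^-$ are defined by
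\[
\Sigma(\pz,\pb_N)=0,\qquad\Sigma(\pt_i,\pb_0)=0,\qquad\Sigma(\pz,\pu_i)=c_1/(2N).
\]
They are within $O(c_0)$ of $1$, $1$ and $7$, respectively.

The padding only serves to enforce Assumption \ref{ass}. For each atom, of probability $p$ and ordinate $d$, it contains the two segments $[20,21]\times\{\pm d\}$, each with probability $pN^2/\gamma$. The atoms have total weight at most $8NQ$, hence total probability at most $16NQ$. The padding therefore has probability at most $1/4$. We choose $w$ so that the total probability is one. For large $q$, we have $4qw\in[\frac12,1]$ and $a\le w/2$, and $w$ does not depend on $\xi$. The two half-planes carry the same weight, that is, $\E D=0$.

The law $\mu_\xi$ is obtained from this model by spreading each atom $(h,d)$ uniformly over $[h,h+\gamma N^{-2}]\times\{d\}$. These short segments are disjoint for large $q$. The density of $H$ given $D$ is at most $4/c_0$ if $D=\pm\frac12$, and the padding makes it at most one otherwise. Thus $\mu_\xi$ satisfies Assumption \ref{ass} with absolute constants. We write $f^*_\xi$ for its optimal function.

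The mechanism is as follows. The point $\pa_j$ can be matched equally well with $\pb_{j-1}$ or with $\pb_j$. These lie on opposite sides, so the choice determines the sign of its prediction. A cell with $\xi_i>0$ sends its excess from $\pt_i$ to $\pb_0$. A cell with $\xi_i<0$ covers its deficit by matching $\pu_i$ with $\pz$, which frees part of $\pb_N$. Both operations push the chain in the same direction, so the chain responds to
\[
F=\sum_i(\xi_i)_+=\frac12\sum_i|\xi_i| .
\]

\begin{lemma}\label{lem:slack}
If $c_0$ is small enough, the slack satisfies the following.
\begin{enumerate}
\item $\Sigma(\pa_j,\pb_l)=\omega^2(l-j)(l-j+1)/\rho_{j-1/2}$.
\item For even $j$, $\Sigma(\pt_i,\pb_j)\ge j\omega/2$ and $\Sigma(\pz,\pb_j)\ge2(N-j)\omega$.
\item If both points lie in cells, or both lie in the padding, then $\Sigma=\C\ge0$. If they lie in different cells, then $\Sigma\ge c_1/N$.
\item Every other pair, except for the pairs $(\pz,\pu_i)$, has slack at least $1/2$.
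\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from the identity $\rho_l^2/\rho=2\rho_l-\rho+(\rho_l-\rho)^2/\rho$ with $\rho=\rho_{j-1/2}$. For even $j$,
\[
\Sigma(\pt_i,\pb_j)=\frac92\Big(1+\frac{j\omega}{y_i+4}\Big)^2-\frac92-2j\omega\ge\Big(\frac9{y_i+4}-2\Big)j\omega\ge\frac{j\omega}2 .
\]
The function $\rho\mapsto(9-\rho)^2/(1+d_z)-\frac92-2\rho$ vanishes at $\rho_N$, and its derivative is at most $-2$ on $[4,\rho_N]$. This proves the second claim. The third holds because $\beta(\x)+\beta(\x')=0$ on these pairs, and because the intervals $I_i$ are at distance at least $c_0/(2q)$ from each other.

For the last claim, by continuity, it suffices to compute the slack in the limit $c_0\to0$. Rows below are the points with $d>0$ and columns are the points with $d<0$. A dot marks pairs that are treated above or excluded.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
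&(-4,-1)&(4,-1)&(-1,-7)&(-1,-\frac12)\\\hline
(0,3)&\cdot&\cdot&3/5&11/14\\
(-9,1)&\cdot&72&\cdot&104/3\\
(-1,1)&\cdot&8&\cdot&\cdot\\
(-1,\frac12)&3/2&73/6&\cdot&\cdot
\end{array}
\]
If exactly one point lies in the padding, then $\C\ge15^2/16$ and $\beta(\x)+\beta(\x')\le9$.
\end{proof}

For a function $f$, let $\Gamma(f)$ be the weight of the set of points which, for some $j$, lie on the segment of $\pa_j$ and satisfy $(-1)^{j+1}f>0$, divided by $NQ$. This statistic does not depend on $\xi$.

\begin{proposition}\label{prop:chain}
Let $\gamma$ be small enough and $q$ large enough. If \eqref{eq:par} holds and $0\le F-F_0\le Q$, then every function $f$ satisfies
\[
\Big|\Gamma(f)-\frac{F-F_0}Q\Big|\le\frac1{20}+CN^2\|f-f^*_\xi\|^2_{L^2(\mu_\xi)},
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
In this proof, the constants in $O(\cdot)$ depend on $c_0$ but not on $\gamma$.

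\medskip\noindent\textbf{Step 1: a reference plan.} In the atomic model, match a weight $F-F_0$ of each $\pa_j$ with $\pb_j$, and the rest of $\pa_j$ with $\pb_{j-1}$. Put the weight $(\xi_i)_+$ on $(\pt_i,\pb_0)$, the weight $(\xi_i)_-$ on $(\pz,\pu_i)$, and the weight $Q+F_0-F$ on $(\pz,\pb_N)$. This exhausts the chain and $\pz$. Match the padding with its mirror image.

What remains of each cell is balanced, and we match it monotonically in $h$. This pairs $y_i+|I_i|(1-z/(w+\xi_i))_+$ with $y_i+|I_i|(1-z/w)_+$, where $z$ is the weight counted from the right. These abscissas differ by at most $|I_i|a/w=O(a)$. The total slack of the plan is therefore $c_1F/(2N)+O(a^2)$. By \eqref{eq:par}, $a^2\le NQ^2\le\gamma Q/N$.

Now take the optimal plan for $\mu_\xi$ that satisfies \eqref{eq:bary}. Collapse each short segment back to its atom, and call $\pi$ the resulting plan. Spreading or collapsing the atoms changes the cost of a plan by $O(\gamma N^{-2}\cdot NQ)$. Moreover, the cost and the total slack differ by a quantity that is the same for all plans. Hence
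\begin{equation}\label{eq:slackpi}
\int\Sigma\dd\pi\le\frac{c_1F}{2N}+O\Big(\frac{\gamma Q}N\Big).
\end{equation}

\medskip\noindent\textbf{Step 2: the weight that leaves the cells.} Let $\Phi=\sum_i\pi(\pz,\pu_i)$, and write $\int\Sigma\dd\pi=c_1\Phi/(2N)+\cE$. Here $\cE\ge0$ is the total slack of all other pairs.

In the union of the cells with $\xi_i<0$, the weight of $\{d<0\}$ exceeds that of $\{d>0\}$ by $F$. This excess must be matched outside the union. By Lemma \ref{lem:slack}, each pair doing so is either some $(\pz,\pu_i)$ or has slack at least $c_1/N$. Thus $F-\Phi\le N\cE/c_1$, and \eqref{eq:slackpi} gives
\[
0\le\cE\le\frac{c_1(F-\Phi)}{2N}+O\Big(\frac{\gamma Q}N\Big)\le\frac{\cE}2+O\Big(\frac{\gamma Q}N\Big).
\]
It follows that $\cE=O(\gamma Q/N)$ and $\Phi=F+O(\gamma Q)$.

\medskip\noindent\textbf{Step 3: the response of the chain.} Let $\pi_\to=\sum_j\pi(\pa_j,\pb_j)$ and $\pi_\leftarrow=\sum_j\pi(\pa_j,\pb_{j-1})$. Every other pair involving some $\pa_j$ has slack at least $2\omega^2/5$, so
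\[
\pi_\to+\pi_\leftarrow=NQ+O(N^2\cE)=NQ+O(\gamma NQ).
\]
Define $G(\pa_j)=(j-\frac12)/N$, $G(\pb_j)=j/N$, $G(\pz)=1$, and $G=0$ elsewhere. The marginals of $\pi$ give
\[
\int[G(\x)-G(\x')]\dd\pi=Q/2+F_0 .
\]
The integrand equals $1$ on the pairs $(\pz,\pu_i)$, $\frac1{2N}$ on the pairs $(\pa_j,\pb_{j-1})$, and $-\frac1{2N}$ on the pairs $(\pa_j,\pb_j)$. On every other pair, Lemma \ref{lem:slack} shows that it is $O(N\Sigma)$. Therefore
\[
\Phi+\frac{\pi_\leftarrow-\pi_\to}{2N}=\frac Q2+F_0+O(N\cE).
\]
Combining these estimates gives $\pi_\to=N(F-F_0)+O(\gamma NQ)$.

\medskip\noindent\textbf{Step 4: conclusion.} If a point on the segment of $\pa_j$ is matched with a point on the segment of $\pb_l$, then \eqref{eq:bary} gives $(-1)^{l+1}f^*_\xi\ge2$ at that point. By Step 3, $\Gamma(f^*_\xi)=(F-F_0)/Q+O(\gamma)$. Moreover, $|f^*_\xi|\ge2$ on the segments of the points $\pa_j$, except on a weight $O(\gamma NQ)$. Markov's inequality then gives
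\[
|\Gamma(f)-\Gamma(f^*_\xi)|=O(\gamma)+O\big(\|f-f^*_\xi\|^2_{L^2(\mu_\xi)}/(NQ)\big).
\]
We fix $\gamma$ so that the terms $O(\gamma)$ add up to at most $1/20$.
\end{proof}

\subsection{Lower bounds with two groups}

\begin{proof}[Sharpness of the exponent $2/3$ in Theorem \ref{thm:stab}]
Take $F_0=0$ and $a=2Q/q$. Compare $\xi=0$, for which $F=0$, with $\xi_i=(-1)^ia$, for which $F=Q$. The two laws have density ratio in $[\frac12,2]$, and their total variation distance is $2Q\asymp N^{-3}$. Apply Proposition \ref{prop:chain} to the function $f^*_0$ under both laws. This shows that the two optimal functions are at squared distance at least $cN^{-2}$.
\end{proof}

Used alone, this pair of laws would only give the lower bound $n^{-1/3}$. To go further, we use the fact that $F$ is a nonsmooth functional of $\xi$, and is therefore hard to estimate.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(b)]
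\textbf{Step 1: two priors.} There is an absolute constant $c_2>0$ with the following property, see \cite{LNS} and \cite[Lemma 1]{CL}. For every even $k\ge2$, there are probability measures $\Pi_0$ and $\Pi_1$ on $[-1,1]$ with the same moments up to order $k$, such that
\[
\int|\theta|\dd\Pi_1-\int|\theta|\dd\Pi_0\ge c_2/k .
\]
Replacing $\Pi_1$ by a mixture of the two measures, we may assume that equality holds.

Let $k=2\lceil\log_2n\rceil$. Let $q$ be the smallest even integer larger than $C_0(nk)^{1/13}$, where $C_0$ is a large constant, and let $a=Qk/(c_2q)$. Under hypothesis $l\in\{0,1\}$, draw $\theta_1,\dots,\theta_{q/2}$ independently from $\Pi_l$, and put $\xi_{2i-1}=-\xi_{2i}=a\theta_i$. Then $F=a\sum_i|\theta_i|$. Its mean increases by $Q/2$ from hypothesis $0$ to hypothesis $1$, and its variance is at most $qa^2=o(Q^2)$.

Let $F_0$ be the mean of $F$ under hypothesis $0$, minus $Q/4$. Then \eqref{eq:par} holds for large $n$. With probability $1-o(1)$, the ratio $(F-F_0)/Q$ lies in $[\frac18,\frac38]$ under hypothesis $0$, and in $[\frac58,\frac78]$ under hypothesis $1$.

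\medskip\noindent\textbf{Step 2: the hypotheses cannot be distinguished.} Call $(I_{2i-1}\cup I_{2i})\times\{\frac12\}$ the $i$-th block. An observation falls in this block with probability $4w$, whatever $\theta$ is. Given that it does, it falls over $I_{2i-1}$ with probability $(1+a\theta_i/w)/2$. Nothing else depends on $\theta$.

Condition on which observations fall in which block, and let $n_i$ be their number in block $i$. Under both hypotheses, the blocks are then independent. Block $i$ yields signs $s_1,\dots,s_{n_i}$, whose density with respect to uniform signs is $\int\prod_j(1+s_ja\theta/w)\dd\Pi_l(\theta)$. Expand the product in the Walsh basis. Since the first $k$ moments agree, the squared $L^2$ distance between the two densities is at most $4\sum_{j>k}\binom{n_i}j(a/w)^{2j}$. Also, $\EE\binom{n_i}j\le(4nw)^j/j!$. The total variation distance between the two laws of the sample is therefore at most
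\[
\frac q2\bigg(\sum_{j>k}\frac{\lambda^j}{j!}\bigg)^{1/2},\qquad\text{where}\quad\lambda=\frac{4na^2}w\le32nqa^2\lesssim\frac{nk^2}{q^{13}} .
\]
For $C_0$ large, $\lambda\le k/(2e)$, so $\lambda^j/j!\le2^{-j}$ for all $j>k$. The distance is then at most $q2^{-k/2}\le q/n=o(1)$.

\medskip\noindent\textbf{Step 3: conclusion.} Given an estimator $\hat f$, decide for hypothesis $1$ when $\Gamma(\hat f)\ge\frac12$. By Step 2, the two error probabilities of this test add up to $1-o(1)$ at least. On the event described in Step 1, an error forces $|\Gamma(\hat f)-(F-F_0)/Q|\ge\frac18$. By Proposition \ref{prop:chain}, it then forces $\|\hat f-f^*_\xi\|^2_{L^2(\mu_\xi)}\ge cN^{-2}$. Hence
\[
\fM_n(\cP_2)\gtrsim N^{-2}=q^{-4}\asymp(n\log n)^{-4/13}.\qedhere
\]
\end{proof}

\section{Conclusion and future work}

Unawareness has a statistical cost that remains when the posterior probabilities of the groups are known. With two groups, nested problems can be learned at the same rate as under awareness, while the minimax exponent falls from $1/2$ to $4/13$ without nestedness. A third group lowers it to $1/4$, and further groups do not change it.

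Some questions remain open. The two-group bounds in Theorems \ref{thm:main} and \ref{thm:stab} match only up to logarithmic factors, and we have not proved that the terms in $\delta_1$ and $\delta_2$ in Theorem \ref{thm:upper} are optimal. Our lower bounds concern the function $f^*$, that is, the prediction each individual receives, and they do not apply to the excess risk. Finally, the hard problems have disconnected supports. It would be useful to know which conditions on the density, other than nestedness, restore faster rates.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma \ref{lem:emp}}\label{app:emp}

For $0\le k\le m$, let $Z_k$ be the rounding in \eqref{eq:round} for $Z=f^*(X)$. It is a fair $\G$-valued function of $X$, and $\cR(Z_k)\le J(v^*)+4^{-k}$. Put $e=\eps(v)+\eps(w)+\delta_1$ and
\[
a_k=\langle\hat D,w(Z_k)-v(Z_k)\rangle,\qquad b_k=r_v(\hX,Z_k)-r_w(\hX,Z_k).
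\]
For every $k$, we have $\phi_v(\hX)-\phi_w(\hX)=a_k-b_k$, with $|a_k|\le A$ and $|b_k|\le2A$. Regrets are nonnegative and Lipschitz in $\x$, so \eqref{eq:gap} gives $\E|b_k|\lesssim4^{-k}+e$. Hence
\begin{equation}\label{eq:var}
\E b_k^2\lesssim A(4^{-k}+e),\qquad\E(a_k-a_{k-1})^2=\E(b_k-b_{k-1})^2\lesssim A(4^{-k}+e).
\end{equation}

Both $a_k$ and $a_k-a_{k-1}$ belong to the linear span $E_k$ of the variables $\hat D_s\ones\{Z_j=y\}$ with $j\le k$. This space does not depend on $v$ or $w$, and its dimension is at most $C2^k$. Let
\[
\Xi_k=\sup\{|(\E_n-\E)g|:\ g\in E_k,\ \E g^2\le1\}.
\]
Expanding $g$ in an orthonormal basis shows that $\EE\,\Xi_k^2\le\dim(E_k)/n\lesssim2^k/n$.

Let $\lambda=L\log n/n$, so that $L^{-2}\lesssim\lambda\lesssim n^{-2/3}\log n$. The set $\cV\times\cV$ has a $1/n$-net of cardinality at most $\exp(CL\log n)$. The variable $b_m$ is bounded, and is Lipschitz in $(v,w)$ for the uniform norm. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
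\begin{equation}\label{eq:bern}
|(\E_n-\E)b_m|\lesssim(\lambda\E b_m^2)^{1/2}+\lambda\qquad\text{for all }v,w\in\cV .
\end{equation}

Let $k_0$ be the largest $k\in\{0,\dots,m\}$ with $4^k\le2B/A$, and write
\[
\phi_v(\hX)-\phi_w(\hX)=a_{k_0}+\sum_{k_0<k\le m}(a_k-a_{k-1})-b_m .
\]
When \eqref{eq:bern} holds, \eqref{eq:var} bounds the left-hand side of the lemma by a constant times
\[
A\,\Xi_{k_0}+A^{1/2}\sum_{k_0<k\le m}2^{-k}\Xi_k+(Ae)^{1/2}\Big(\lambda^{1/2}+\sum_{k\le m}\Xi_k\Big)+\lambda .
\]
By the choice of $k_0$, the first two terms have expectation at most $CA^{3/4}n^{-1/2}$. By Young's inequality, the third term, including the constant in front, is at most $Ae/(4B)+C\lambda+C(\sum_k\Xi_k)^2$. Moreover, $\EE(\sum_k\Xi_k)^2\lesssim L/n$. When \eqref{eq:bern} fails, we use the trivial bound $4B$, which contributes at most $4B/n$ in expectation. We define $W_A$ as the sum of all these terms except $Ae/(4B)$. \qed

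\subsection{Proof of Lemma \ref{lem:pilot}}\label{app:pilot}

Fix $\x=(h,d)$ and $\hat\x=(\hat h,\hat d)$ in $\Omega$. If $|d|\le L^{-2}$ or $|d-\hat d|\ge|d|/2$, then
\[
|T_\psi(\x)-T_\psi(\hat\x)|\le A(|d|+|\hat d|)\le A\big(2L^{-2}+5|d-\hat d|\big).
\]
Otherwise, $\hat d/d\in[\frac12,\frac32]$ and
\[
|T_\psi(\x)-T_\psi(\hat\x)|\le A|d-\hat d|+\tfrac12|d|\,|U(\x)-U(\hat\x)| .
\]
In this second case, let $g(y)=(d/\hat d)(\hat h-y)^2-(h-y)^2$. Every potential $w$ satisfies $(d/\hat d)\,\ell_w(\hat\x,y)=\ell_w(\x,y)+g(y)$. Minimizing over $y$ gives
\[
g(f_w(\hat\x))\le(d/\hat d)\,\phi_w(\hat\x)-\phi_w(\x)\le g(f_w(\x)).
\]
Let $I$ be the smallest interval containing $f_v(\x)$, $f_v(\hat\x)$, $f_{v'}(\x)$ and $f_{v'}(\hat\x)$. Subtracting the inequalities for $w=v$ and $w=v'$ gives
\[
|d|\,|U(\x)-U(\hat\x)|\le|I|\sup_I|g'| .
\]
By \eqref{eq:disp}, and since $L^{-2}\le|d|$, every $y\in I$ satisfies $|y-\hat h|\lesssim|h-\hat h|+|d|^{1/2}$. Thus, on $I$,
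\[
|g'(y)|=2\Big|(y-\hat h)\frac{d-\hat d}{\hat d}+h-\hat h\Big|\lesssim|h-\hat h|+\frac{|d-\hat d|}{(|d|+|\hat d|)^{1/2}} .
\]
Now take $(\x,\hat\x)=(\X,\hX)$. The last bound has $L^2$ norm at most $C\delta_2$. By \eqref{eq:plug}, applied to $v$ and to $v'$, we have $\E|I|^2\lesssim\Lambda+\delta_2^{2/3}$. The lemma follows from the Cauchy--Schwarz inequality and from $\E|D-\hat D|\lesssim\delta_2$. \qed

\end{document}
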